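\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\title{\bf Indefinite linear-quadratic control of mean-field jump diffusions: one equivalent cost functional for all horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The equivalent cost functional method makes an indefinite linear-quadratic problem definite by means of two auxiliary functions, which may depend on the horizon. For time-invariant mean-field problems with jumps, we ask whether one pair of functions can serve all horizons. When the drifts of the mean and of the fluctuation are controllable, we determine all systems for which this is possible for every cost that is uniformly convex on all horizons. The mean must generate no noise and, in dimension $n\geq2$, the remaining noise must multiply the fluctuation by a scalar. We then measure the failure for systems with stable drifts whose noise depends only on the control, writing the cost as control energy minus a nonnegative reward. If the cost is convex on every horizon, a constant pair exists once the energy is multiplied by any number larger than $(2n-1)^2+1$. Without mean-field terms the threshold is $(2n-1)^2$. Both constants are optimal for every $n$. For state-dependent noise there is no bound in terms of $n$.

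\section{Introduction}

Stochastic linear-quadratic (LQ, for short) problems can be well posed although their weighting matrices are indefinite. Yu \cite{Yu} and Huang and Yu \cite{HY} treated such problems by passing to an equivalent cost functional with definite weights. Li et al.\ \cite{LLY} developed the related notion of a relaxed compensator for mean-field systems, and Li et al.\ \cite{LWZ} carried it over to regime switching. Wang and Wang \cite{WW}, building on Tang and Meng \cite{TM}, applied the method to mean-field LQ problems with jumps (MF-LQJ problems). They proved that suitable auxiliary functions $(H,K)$ yield solutions of the Riccati equations, and that strongly regular solutions yield such a pair. Solvability of Riccati equations under uniform convexity was established by Sun et al.\ \cite{SLY}, by Sun \cite{Sun} for mean-field systems, and by Ding et al.\ \cite{DWXZ} for jumps and random coefficients.

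These results concern one horizon. The method is most useful when $(H,K)$ can be found without solving a Riccati equation. In Example 5.3 of \cite{WW}, the constants $H=2$, $K=1$ settle all horizons at once, and such constants can be sought through one linear matrix inequality. This suggests a question. \emph{If a time-invariant problem is uniformly convex on all horizons, does a single pair $(H,K)$ show it? If not, how much is lost by asking for one?}

For controllable deterministic systems the answer is yes, by a theorem of Willems \cite{Wil}. The stochastic bounded real lemma of Hinrichsen and Pritchard \cite{HP} gives a positive answer for stable diffusions when the cost is control energy minus a purely running reward. Wei et al.\ \cite{WXY} studied definite MF-LQJ problems on an infinite horizon, where there is no terminal weight. The work closest to our quantitative result concerns the uncontrolled equation $\dot x=Ax$. Feron \cite{Fer} showed that the best quadratic Lyapunov bound on an impulse response \cite{BEFB} can exceed the true peak by a factor approaching $2n-1$; see also \cite[Example 2]{AKCF}. The recent preprint \cite{Peak} treats sharp ratios of quadratic bounds to transient peaks of $e^{tA}$. We have found no treatment of the question above for controlled stochastic systems.

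The contributions of this paper are the following. (i) For controllable drifts, Theorem \ref{class} lists all systems for which the answer is yes for every cost. It allows all the noise terms of \cite{WW} and weights of any sign, and it shows that Willems' theorem survives only in degenerate cases. (ii) For stable drifts and noise depending only on the control, Theorem \ref{price} bounds the loss in control energy by the factor $(2n-1)^2+1$, and by $(2n-1)^2$ without mean-field terms. If there is no mean-field term, no control in the drift and no running reward, this is a statement about $e^{tA}$ of the kind just mentioned, and we claim no novelty for that case. In general the linear semigroup is replaced by a nonlinear Riccati flow. We show that drift control and running rewards add nothing to the worst case, while mean-field terms add exactly one. (iii) Examples show that both constants are optimal, and that a jump term driven by the mean of the state makes the loss unbounded already for $n=1$.

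Section 2 formulates the problem and gives a dual criterion. Section 3 contains the classification, and Section 4 the bounds. Section 5 presents the examples, and Section 6 concludes.

\section{Problem formulation}

For matrices of equal size let $\ip{M}{M'}=\tr(M^\top M')$ and $|M|^2=\ip MM$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $M\oplus M'$ for a block diagonal matrix, and $M_{11}\in\mathbb S^n$, $M_{22}\in\mathbb S^m$ for the diagonal blocks of $M\in\mathbb S^{n+m}$. A star denotes the adjoint of a linear map between matrix spaces.

The filtration is generated by a one-dimensional Brownian motion $W$ and an independent Poisson random measure on $\R_+\times\Theta$, with characteristic measure $\nu$ and compensated version $\widetilde N$. We put $\eta=\operatorname{sign}W_1$. This variable will be used to build controls of mean zero after time $1$.

Consider the state equation of \cite{WW}:
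\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t={}&\big(AX_t+\bar A\E X_t+Bu_t+\bar B\E u_t\big)dt+\big(CX_t+\bar C\E X_t+Du_t+\bar D\E u_t\big)dW_t\\
&+\int_\Theta\big(E_\theta X_{t-}+\bar E_\theta\E X_{t-}+F_\theta u_t+\bar F_\theta\E u_t\big)\widetilde N(dt,d\theta),\\
X_0={}&x_0\in\R^n.
\end{aligned}\right.
\end{equation}
Controls are predictable, square integrable and $\R^m$-valued. We write $\hat A=A+\bar A$, $\hat B=B+\bar B$, and so on. With $\xi=X-\E X$, $\zeta=(\xi,u-\E u)$ and $\bar z=(\E X,\E u)$, the cost on $[0,T]$ is given by
\begin{equation}\label{cost}
2J_T[u]=\E\ip{G\xi_T}{\xi_T}+\ip{\hat G\E X_T}{\E X_T}+\int_0^T\big(\E\ip{\cQ\zeta_t}{\zeta_t}+\ip{\hat\cQ\bar z_t}{\bar z_t}\big)dt .
\end{equation}
The following assumption is always in force.

\medskip\noindent(H1) The coefficients and the weights $G,\hat G\in\mathbb S^n$, $\cQ,\hat\cQ\in\mathbb S^{n+m}$ depend neither on $t$ nor on $T$. The functions $E,\bar E,F,\bar F$ are square integrable with respect to $\nu$.\medskip

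For $H\in\mathbb S^n$ define $\cL(H),\Psi(H)\in\mathbb S^{n+m}$ by their values on $z=(x,u)$:
\begin{align*}
\ip{\cL(H)z}{z}&=2\ip{Hx}{Ax+Bu},\\
\ip{\Psi(H)z}{z}&=\ip{H(Cx+Du)}{Cx+Du}+\int_\Theta\ip{H(E_\theta x+F_\theta u)}{E_\theta x+F_\theta u}\nu(d\theta).
\end{align*}
Put $\cT=\cL+\Psi$, and define $\hat\cL,\hat\Psi$ in the same way from the coefficients with hats.

Let $H_t,K_t$ be continuous and piecewise $C^1$. As in \cite[Section 4]{WW}, It\^o's formula shows that $J_T-\frac12\ip{K_0x_0}{x_0}$ has the form \eqref{cost} with the weights
\begin{equation}\label{weights}
G-H_T,\qquad \hat G-K_T,\qquad \cQ+\dot H\oplus0+\cT(H),\qquad \hat\cQ+\dot K\oplus0+\hat\cL(K)+\hat\Psi(H).
\end{equation}
Assumption (S) of \cite{WW} says that these four matrices are nonnegative and that the lower right blocks of the last two are uniformly positive definite.

\begin{definition}
A pair $(H,K)$ of $C^1$ functions on $[0,\infty)$ is \emph{universal} if the weights \eqref{weights} satisfy Assumption (S) on $[0,T]$ for every $T>0$. The cost is \emph{uniformly convex on all horizons} if there is $\delta>0$ such that, for $x_0=0$ and all $T$ and $u$,
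\begin{equation}\label{U}
2J_T[u]\geq\delta\,\E\int_0^T\big(|X_t|^2+|u_t|^2\big)dt .
\end{equation}
\end{definition}

\noindent{\it\textbf{Problem U}}: Decide whether a cost satisfying \eqref{U} has a universal pair.\medskip

We call nonnegative matrices $M,\hat M\in\mathbb S^{n+m}$ a \emph{balanced pair} if
\[
\Sigma:=\cT^*M+\hat\Psi^*\hat M\geq0,\qquad \hat\Sigma:=\hat\cL^*\hat M\geq0 .
\]
For such a pair we put $j(M,\hat M)=\ip G\Sigma+\ip{\hat G}{\hat\Sigma}+\ip\cQ M+\ip{\hat\cQ}{\hat M}$. The next lemma is an instance of semidefinite duality.

\begin{lem}\label{dual}
If a universal pair exists, then $j\geq0$ on balanced pairs. If $j>0$ on all nonzero balanced pairs, then a constant universal pair exists.
\end{lem}
\begin{proof}
Let $(H,K)$ be universal. Pairing \eqref{weights} at $t=T$ with $(\Sigma,\hat\Sigma,M,\hat M)$ gives
\[
j(M,\hat M)+\frac{d}{dT}\big(\ip{H_T}{M_{11}}+\ip{K_T}{\hat M_{11}}\big)\geq0,\qquad T>0.
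\]
The expression in brackets is bounded above, because $H_T\leq G$ and $K_T\leq\hat G$. Hence $j\geq0$.

For constant $(H,K)$ the quadruples \eqref{weights} form an affine space. Suppose that it contains no positive definite quadruple. By separation, some nonzero nonnegative quadruple $(\Sigma,\hat\Sigma,M,\hat M)$ has nonpositive pairing with the whole space. The pairing is then independent of $(H,K)$, which means that $\Sigma=\cT^*M+\hat\Psi^*\hat M$ and $\hat\Sigma=\hat\cL^*\hat M$. Thus $(M,\hat M)$ is a nonzero balanced pair with $j\leq0$.
\end{proof}

\section{Systems that always admit a universal pair}

In this section we fix the state equation and let the cost vary. We first recall the deterministic result.

\begin{lem}[Willems \cite{Wil}]\label{willems}
Let $(A,B)$ be controllable and $\mathcal W\in\mathbb S^{n+m}$. Suppose that $\int_0^T\ip{\mathcal Wz}{z}dt\geq0$ for all $T$ and all square integrable $z=(x,u)$ with $\dot x=Ax+Bu$, $x(0)=0$. Then $\cL(P)\leq\mathcal W$ for some $P\geq0$.
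\end{lem}

All counterexamples in this section come from one construction.

\begin{lem}\label{test}
Let $(M,\hat M)$ be balanced. Let $(H(t),K(t))$, $0\leq t\leq\tau$, be a continuous, piecewise $C^1$ path ending at $(0,0)$, with $\ip{H(0)}{\Sigma}+\ip{K(0)}{\hat\Sigma}<0$. Suppose that for all $t$, and for both one-sided derivatives,
\begin{equation}\label{path}
\cT(H)-H'\oplus0>0\ \text{ on }\ran M,\qquad \hat\cL(K)+\hat\Psi(H)-K'\oplus0>0\ \text{ on }\ran\hat M .
\end{equation}
Then some cost satisfies \eqref{U} and has no universal pair.
\end{lem}
\begin{proof}
Let $\pi,\hat\pi$ be the orthogonal projections onto $\ker M$ and $\ker\hat M$. The matrices in \eqref{path} range over compact sets. So for large $\ell$ they become nonnegative on $\R^{n+m}$ after adding $\ell\pi$ and $\ell\hat\pi$, respectively. Take
\[
G=H(0),\qquad \hat G=K(0),\qquad \cQ=\ell\pi+\delta I,\qquad \hat\cQ=\ell\hat\pi+\delta I .
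\]
Extend the path by zero, and use $H_t=H(T-t)$, $K_t=K(T-t)$ in \eqref{weights}. The terminal weights vanish and the running weights are at least $\delta I$, so \eqref{U} holds. For small $\delta>0$,
\[
j(M,\hat M)=\ip{H(0)}{\Sigma}+\ip{K(0)}{\hat\Sigma}+\delta\tr(M+\hat M)<0 ,
\]
and Lemma \ref{dual} applies.
\end{proof}

\begin{thm}\label{class}
Let (H1) hold, and let $(A,B)$ and $(\hat A,\hat B)$ be controllable. The following are equivalent.
\begin{itemize}
\item[(i)] Every cost satisfying \eqref{U} has a constant universal pair.
\item[(ii)] Every cost satisfying \eqref{U} has a universal pair.
\item[(iii)] $\hat C,\hat D,\hat E,\hat F$ vanish. In addition, either $n=1$, or $D=0$, $F=0$, $C=cI$ and $E_\theta=e_\theta I$ with scalars $c,e_\theta$.
\end{itemize}
Identities involving $\theta$ are understood $\nu$-almost everywhere.
\end{thm}
\begin{proof}
Clearly (i) implies (ii).

\emph{(iii) implies (i).} Since $\hat\Psi=0$, it suffices to find $K\leq\hat G$ with $\hat\cQ+\hat\cL(K)\geq\delta I$, and $H\leq G$ with $\cQ+\cT(H)\geq\delta I$.

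Deterministic controls produce deterministic states. By \eqref{U}, Lemma \ref{willems} applies to $(\hat A,\hat B)$ and $\mathcal W=\hat\cQ-\delta I+\hat\cL(\hat G)$. We take $K=\hat G-P$.

Suppose that the noise is scalar, and put $\sigma^2=c^2+\int e_\theta^2\,\nu(d\theta)$. Then $\cT$ is the map $\cL$ of the controllable pair $(A+\frac12\sigma^2I,B)$. Let
\[
dY_t=Y_{t-}\Big(-\tfrac12\sigma^2dt+c\,dW_t+\int_\Theta e_\theta\widetilde N(dt,d\theta)\Big),\quad t\geq1,\qquad Y_1=\eta ,
\]
so that $\E Y_t=0$ and $\E Y_t^2=1$. If $(x,u)$ is a trajectory of that pair which starts from $0$ at time $1$, then $(Yx,Y_-u)$ solves \eqref{state}. By \eqref{U}, Lemma \ref{willems} applies to $\mathcal W=\cQ-\delta I+\cT(G)$, and we take $H=G-P$.

Now let $n=1$. Let $z=(1,k)$ satisfy $\mu:=\ip{\cT(1)z}{z}>0$; such vectors exist because $B\neq0$. Apply a control $\eta u_0$ with $Bu_0\neq0$ on $(1,2]$. Then $\E[\eta X_2]\neq0$. Afterwards use $u_t=kX_{t-}$. The means vanish, and $\E X_t^2$ grows like $e^{\mu t}$. Letting $T\to\infty$ in \eqref{U} gives
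\[
\ip{(\cQ-\delta I+G\cT(1))z}{z}\geq0 .
\]
By homogeneity and continuity this holds whenever $\ip{\cT(1)z}{z}\geq0$. The S-lemma \cite{PT} states that if a quadratic form $q_1$ takes a positive value, and a form $q_0$ is nonnegative on $\{q_1\geq0\}$, then $q_0\geq Pq_1$ for some number $P\geq0$. We again take $H=G-P$.

\emph{(ii) implies (iii).} For $s\geq0$ let
\[
\mathcal Z_s=\{(x,u):Ax+Bu=sx,\ x\neq0\}.
\]
If $z\in\mathcal Z_s$, then $\cL^*(zz^\top)=2sxx^\top\geq0$. After a feedback and a change of coordinates \cite{Bru}, $(A,B)$ consists of chains of integrators of lengths $n_j$, together with inputs $u'\in\ker B$. Let $z_j(s)$ have state $x_j(s)=(1,s,\dots,s^{n_j-1})$ and input $s^{n_j}$ in the $j$th chain, and zeros elsewhere. The vectors $z_j(s)+(0,u')$ lie in $\mathcal Z_s$, and as $j,s,u'$ vary they span $\R^{n+m}$. The same holds for the sets $\hat{\mathcal Z}_s$ defined by $(\hat A,\hat B)$.

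\emph{Step 1: $\hat\Psi=0$.} Otherwise some $z\in\hat{\mathcal Z}_s$ lies outside $\ker\hat\Psi(I)$. The pair $(0,zz^\top)$ is balanced and has $\Sigma\neq0$. Take the path $(1-t/\tau)(-I,\varepsilon I)$. Its initial pairing is $-\tr\Sigma+2\varepsilon s|x|^2$, which is negative for small $\varepsilon>0$. The first condition in \eqref{path} is vacuous. In the second, the derivative contributes $\varepsilon|x|^2/\tau$, which dominates for small $\tau$. By Lemma \ref{test}, this contradicts (ii).

From now on let $n\geq2$. Diagonalizing the second moment matrix of the entries of the noise coefficients, we can write
\[
\Psi(H)=\sum_iL_i^\top HL_i
\]
with finitely many $L_i\in\R^{n\times(n+m)}$. Their span contains $(C,D)$ and almost every $(E_\theta,F_\theta)$.

\emph{Step 2: if $z=(x,u)$, $x\neq0$ and $\cT^*(zz^\top)\geq0$, then every $L_iz$ is a multiple of $x$.} Otherwise choose $p\perp x$ with $p^\top L_iz\neq0$ for some $i$. The pair $(zz^\top,0)$ is balanced, and $p^\top\Sigma p=\sum_i(p^\top L_iz)^2>0$. Take $K=0$ and $H(t)=(1-t/\tau)(\varepsilon I-pp^\top)$. The initial pairing is negative for small $\varepsilon$, and the derivative again contributes $\varepsilon|x|^2/\tau$. For small $\tau$, Lemma \ref{test} gives a contradiction.

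\emph{Step 3: $L_i=c_i(I,0)+d_i(A,B)$ for some scalars $c_i,d_i$.} Step 2 applies to every element of $\mathcal Z_s$. For $u'\in\ker B$, the vector $L_i(0,u')$ is therefore a multiple of each $x_j(s)$. These vectors span $\R^n$ and $n\geq2$, so $L_i(0,u')=0$.

Next write $L_iz_j(s)=\phi_j(s)x_j(s)$. The entries of the left side are polynomials of degree at most $n_j$. The first and last entries of the $j$th chain show that $\phi_j$ is a polynomial of degree at most one. Applying Step 2 to $z_j(s)+z_k(s)$ gives $\phi_j=\phi_k$. Thus $\phi_j(s)=c_i+d_is$ for all $j$, and the asserted identity holds on a spanning set.

\emph{Step 4: all $d_i$ vanish.} Suppose that $d=(\sum_id_i^2)^{1/2}>0$. Completing a square, we find real numbers $a,r$ with
\[
\cT(H)=L^\top HL-rH\oplus0,\qquad L=d(A,B)+a(I,0).
\]
Since $n\geq2$, for any distinct $s_1,s_2\geq0$ there are $z^i=(x^i,u^i)\in\mathcal Z_{s_i}$ with $x^1,x^2$ independent.

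If $r\leq0$, then $\cT^*(zz^\top)\geq0$ for all $z$. Steps 2 and 3, applied to $z^1+z^2$, make $s_1x^1+s_2x^2$ a multiple of $x^1+x^2$. This is false.

If $r>0$, take $s_1,s_2$ so large that $\mu_i:=ds_i+a>\sqrt r$. Put $Z=(z^1,z^2)$, $V=(x^1,x^2)$ and $\omega_{ij}=\mu_i\mu_j-r$. The matrix with entries
\[
\omega_{ij}^{-1}=\sum_{k\geq0}r^k(\mu_i\mu_j)^{-k-1}
\]
is nonnegative. Let $M=Z(\omega_{ij}^{-1})Z^\top$. Since $Lz^i=\mu_ix^i$, the pair $(M,0)$ is balanced, with $\Sigma=(x^1+x^2)(x^1+x^2)^\top$.

Any path $h$ in $\mathbb S^2$ equals $V^\top HV$ for a path $H$ depending linearly on $h$. For such $H$,
\[
Z^\top\big(\cT(H)-H'\oplus0\big)Z=(\omega_{ij}h_{ij}-h_{ij}').
\]
On $[0,1]$ choose $h_{ij}(t)=e^{\omega_{ij}t}\big((-1)^{i+j}-\varepsilon(1+t)\delta_{ij}\big)$. The last matrix is then diagonal with positive entries, and $\ip{H(0)}{\Sigma}=-2\varepsilon$. Moreover $h(1)>0$ for small $\varepsilon$, because $\omega_{11}+\omega_{22}-2\omega_{12}=(\mu_1-\mu_2)^2>0$. Hence we may continue $h$ linearly to $0$ in a time so short that \eqref{path} still holds. Lemma \ref{test}, with $K=0$, gives a contradiction.

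Thus every $L_i$ is a multiple of $(I,0)$, which proves (iii).
\end{proof}

\begin{rmk}
The state equations of Examples 5.1 and 5.3 in \cite{WW} have controllable drifts and $\hat D\neq0$. Each of them therefore carries a cost that is uniformly convex on all horizons and has no universal pair.
\end{rmk}

\section{The price of a universal pair}

We now ask how much the control penalty must be raised before a universal pair appears. We work under two further assumptions.

\medskip\noindent(H2) $C,\bar C,E,\bar E$ vanish, and $A,\hat A$ are Hurwitz matrices.

\smallskip\noindent(H3) The cost $J^\lambda$ has the weights
\[
G=-\Gamma,\qquad \hat G=-\hat\Gamma,\qquad \cQ=0\oplus\lambda R-\Lambda,\qquad \hat\cQ=0\oplus\lambda\hat R-\hat\Lambda,
\]
where $R,\hat R>0$ and $\Gamma,\hat\Gamma,\Lambda,\hat\Lambda\geq0$.\medskip

Under (H2) we can write $\Psi(H)=0\oplus\psi(H)$ and $\hat\Psi(H)=0\oplus\hat\psi(H)$.

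\begin{rmk}
Under (H2), every cost \eqref{cost} is equivalent, through constant $H,K$, to a cost $J^1$ as in (H3). Indeed, let $A^\top H+HA=\hat A^\top K+K\hat A=-\ell I$ with $\ell$ large. The terminal weights in \eqref{weights} are then negative definite, and so are the upper left blocks of the running weights. It remains to take $R,\hat R$ large. The loss below is measured relative to the representation chosen.
\end{rmk}

Write $2J^\lambda_T=\lambda\cE_T-\cG_T$, where the energy $\cE_T$ and the reward $\cG_T$ are nonnegative and do not depend on $\lambda$. Define
\[
\lambda_*=\sup_{T>0,\ u\neq0}\frac{\cG_T[u]}{\cE_T[u]}\quad(x_0=0),\qquad
\lambda^*=\inf\{\lambda:J^\lambda\text{ has a constant universal pair}\}.
\]
Thus $J^\lambda$ is convex on every horizon exactly when $\lambda\geq\lambda_*$, and clearly $\lambda_*\leq\lambda^*$.

Every nonzero balanced pair satisfies
\begin{equation}\label{energy}
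\ip R{M_{22}}+\ip{\hat R}{\hat M_{22}}>0 .
\end{equation}
Otherwise $M=M_{11}\oplus0$, $\hat M=\hat M_{11}\oplus0$ and $AM_{11}+M_{11}A^\top\geq0$. Since $A$ is Hurwitz, this forces $M=0$, and likewise $\hat M=0$. By \eqref{energy}, compactness and Lemma \ref{dual}, $\lambda^*$ is finite, and for $\lambda<\lambda^*$ there is no universal pair, constant or not.

The first lemma is a version of the known passage from uniform convexity to Riccati equations \cite{SLY,Sun}. We include a proof because we need bounds that are independent of the horizon.

\begin{lem}\label{riccati}
Let (H1)--(H3) hold and $\lambda>\lambda_*$. There are bounded nonnegative $C^1$ functions $P,\Pi:[0,\infty)\to\mathbb S^n$ with $P(0)=\Gamma$, $\Pi(0)=\hat\Gamma$ and
\begin{align}
\Delta&:=P'\oplus\lambda R-\cT(P)-\Lambda\geq0,\label{R1}\\
\hat\Delta&:=\Pi'\oplus\lambda\hat R-\hat\cL(\Pi)-\hat\Psi(P)-\hat\Lambda\geq0.\label{R2}
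\end{align}
For each $T$, the pair $H_t=-P(T-t)$, $K_t=-\Pi(T-t)$ gives weights satisfying Assumption (S) on $[0,T]$.
\end{lem}
\begin{proof}
The blocks $\Delta_{22},\hat\Delta_{22}$ contain no derivatives. Requiring their Schur complements to vanish gives differential equations for $(P,\Pi)$. These are the Riccati equations of \cite{WW}, with time and sign reversed.

For $v,\hat v\in\R^m$ let $u^\varepsilon=(\eta v+\hat v)\mathbf 1_{(1,1+\varepsilon]}$. With $x_0=0$ and $T=1+\varepsilon$, direct calculation gives
\[
2J_T^\lambda[u^\varepsilon]=\varepsilon\big(\ip{\Delta_{22}(0)v}{v}+\ip{\hat\Delta_{22}(0)\hat v}{\hat v}\big)+o(\varepsilon).
\]
Since $2J^\lambda_T\geq(\lambda-\lambda_*)\cE_T$, the inequalities
\begin{equation}\label{blocks}
\Delta_{22}(s)\geq(\lambda-\lambda_*)R,\qquad\hat\Delta_{22}(s)\geq(\lambda-\lambda_*)\hat R
\end{equation}
hold at $s=0$. Let $[0,s_0)$ be the maximal interval on which the solution exists with both blocks positive definite. For $0<s<s_0$, It\^o's formula for the problem on $[1,1+s]$ gives
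\begin{equation}\label{square}
\lambda\cE-\cG=-\E\ip{P(s)\xi_1}{\xi_1}-\ip{\Pi(s)\E X_1}{\E X_1}+\int_1^{1+s}\big(\E\ip{\Delta\zeta_t}{\zeta_t}+\ip{\hat\Delta\bar z_t}{\bar z_t}\big)dt ,
\end{equation}
where $\Delta,\hat\Delta$ are evaluated at $1+s-t$. The integrand is a sum of squares, with weights $\Delta_{22},\hat\Delta_{22}$, in the deviation of $u$ from a linear feedback.

Take $X_1=0$, and let this deviation be $u^\varepsilon$. Then $\cE\geq\varepsilon(\ip{Rv}{v}+\ip{\hat R\hat v}{\hat v})+o(\varepsilon)$. Letting $\varepsilon\to0$ yields \eqref{blocks} at $s$.

Next take $X_1=\eta y+\hat y$. By \eqref{square},
\[
\ip{P(s)y}{y}+\ip{\Pi(s)\hat y}{\hat y}=\sup_u(\cG-\lambda\cE)\geq0 .
\]
The function $\sqrt\cG$ is a seminorm of $(X_1,u)$, so $\sqrt\cG\leq c(|y|+|\hat y|)+\sqrt{\lambda_*\cE}$. By (H2), $c$ is independent of $s$. Hence $P,\Pi$ are bounded, and together with \eqref{blocks} this gives $s_0=\infty$. Finally, for the stated $(H,K)$ the weights \eqref{weights} are $0,0,\Delta,\hat\Delta$.
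\end{proof}

We now fix $\lambda>\lambda_*$ and absorb it into $R,\hat R$, so that \eqref{R1} and \eqref{R2} hold with $\lambda=1$. The next lemma will turn a balanced pair into a trajectory. For $b=0$ it is close to the factorization used by Rantzer \cite{Ran}.

\begin{lem}\label{factor}
Let $V,Y\in\R^{n\times d}$ with $V$ injective, and let $b\in\R^{n\times n}$. Suppose that $\Sigma=YV^\top+VY^\top+bb^\top\geq0$. Then there are $\alpha\in\R^{d\times d}$ and $\gamma\in\R^{d\times n}$ with
\[
\alpha+\alpha^\top+\gamma\gamma^\top=0,\qquad Y+V\alpha=b\gamma^\top,\qquad\Sigma=(b+V\gamma)(b+V\gamma)^\top .
\]
\end{lem}
\begin{proof}
Let $\pi$ project orthogonally onto $(\ran V)^\perp$. Since $\pi\Sigma\pi=\pi bb^\top\pi$, there is an orthogonal matrix $O$ with $\pi\Sigma^{1/2}O=\pi b$. So $\Sigma^{1/2}O=b+V\gamma$ for some $\gamma$. Comparing the two expressions for $\Sigma$ gives
\[
(Y-b\gamma^\top)V^\top+V(Y-b\gamma^\top)^\top=V\gamma\gamma^\top V^\top .
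\]
Multiplying by $\pi$ on the left shows that $Y-b\gamma^\top=-V\alpha$ for some $\alpha$. Substituting this gives the first identity.
\end{proof}

We record two consequences. Put $y(s)=e^{s\alpha}\gamma$. The matrix $e^{s\alpha}e^{s\alpha^\top}$ has derivative $-yy^\top$, so it decreases to a limit $S_\infty\geq0$, and
\begin{equation}\label{limit}
\int_0^\infty yy^\top ds=I-S_\infty,\qquad\alpha S_\infty+S_\infty\alpha^\top=0,\qquad y(s)\to0 .
\end{equation}
Suppose further that $Y=AV+BU$. Put $Z=\binom VU$ and
\[
\varphi(s)=\ip{P(s)Vy}{Vy}+\ip{\Lambda Ze^{s\alpha}}{Ze^{s\alpha}}.
\]
Since $V\alpha=b\gamma^\top-Y$, we have
\[
\varphi'=\ip{(P'\oplus0-\cL(P)-\Lambda)Zy}{Zy}+2\ip{PVy}{b\gamma^\top y}.
\]
Let $\rho(s)=R-\psi(P(s))$. By \eqref{R1}, $\rho\geq0$ and
\begin{equation}\label{phi}
-\varphi'\leq\ip{\rho Uy}{Uy}+2\,|\ip{PVy}{b\gamma^\top y}| .
\end{equation}

We first estimate the mean part of a balanced pair.

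\begin{lem}\label{mean}
If $\hat M\geq0$ and $\hat\Sigma=\hat\cL^*\hat M\geq0$, then $\ip{\hat\Gamma}{\hat\Sigma}+\ip{\hat\Lambda}{\hat M}\leq\ip{\hat R}{\hat M_{22}}$.
\end{lem}
\begin{proof}
Taking a Schur complement, write $\hat M=ZZ^\top+0\oplus\Omega$ with $Z=\binom VU$, $V$ injective and $\Omega\geq0$. Apply Lemma \ref{factor} with $Y=\hat AV+\hat BU$ and $b=0$. Define $\varphi$ with $\Pi,\hat\Lambda$ in place of $P,\Lambda$. By \eqref{R2} and $\hat\Psi(P)\geq0$, we get $-\varphi'\leq\ip{\hat RUy}{Uy}$.

Let $M^\infty=ZS_\infty Z^\top+0\oplus\Omega$. Integrating and using \eqref{limit}, we obtain
\[
\ip{\hat\Gamma}{\hat\Sigma}+\ip{\hat\Lambda}{\hat M-M^\infty}\leq\ip{\hat R}{\hat M_{22}-M^\infty_{22}} .
\]
Also $\hat\cL^*M^\infty=-V(\alpha S_\infty+S_\infty\alpha^\top)V^\top=0$. Pair \eqref{R2} with $M^\infty$ and average over long intervals. Since $\Pi$ is bounded, this gives $\ip{\hat\Lambda}{M^\infty}\leq\ip{\hat R}{M^\infty_{22}}$. Adding the two inequalities completes the proof.
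\end{proof}

The fluctuation part is the main step. The splitting $e^{s\alpha}=e^{s\alpha/2}e^{s\alpha/2}$ in its proof is borrowed from the classical $L^1$ estimates for impulse responses \cite{BD,GCP}.

\begin{lem}\label{key}
Let $\Xi\geq0$ satisfy $\ip{P(s)}{\Xi}\leq a_0$ for all $s$. Put
\[
\Sigma(M)=\cT^*M+\Xi,\qquad a(M)=a_0+\ip R{M_{22}} .
\]
If $M\geq0$ and $\Sigma(M)\geq0$, then
\begin{equation}\label{keyineq}
\ip{\Gamma}{\Sigma(M)}+\ip\Lambda M\leq(2n-1)^2a(M).
\end{equation}
\end{lem}
\begin{proof}
Pairing \eqref{R1} with $M$ gives $\ip{P}{\Sigma(M)}+\ip\Lambda M\leq a(M)+\ip{P'}{M_{11}}$. Averaging over long intervals, we get
\begin{equation}\label{run}
\ip\Lambda M\leq a(M).
\end{equation}
Call $M^\circ\geq0$ a \emph{source} if $\cT^*M^\circ\geq0$ and
\[
\ip{P(s)}{\cT^*M^\circ}+\ip\Lambda{M^\circ}\leq\ip R{M^\circ_{22}}\quad\text{for all }s .
\]
Sums of sources are sources. By \eqref{R1}, $0\oplus\Omega$ is a source for every $\Omega\geq0$.

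\emph{Step 1.} Suppose that $M=ZZ^\top+M^\circ$, where $M^\circ$ is a source, $Z=\binom VU$ and $V\in\R^{n\times d}$ is injective. We prove \eqref{keyineq} with $(2d+1)^2$ in place of $(2n-1)^2$. The case $d=0$ is included.

Put $bb^\top=\Xi+\cT^*M^\circ+\psi^*(UU^\top)$ and $Y=AV+BU$. Then Lemma \ref{factor} applies to $\Sigma(M)$. Define $\beta\geq0$ and $c(s)\geq0$ by
\[
\beta^2=a(M)-\ip\Lambda{M^\circ},\qquad c(s)^2=\ip{P(s)b}{b}.
\]
By \eqref{run} and the definition of a source,
\begin{equation}\label{budget}
\ip{\Lambda Z}{Z}\leq\beta^2,\qquad c(s)^2+\ip{\rho(s)U}{U}\leq\beta^2 .
\end{equation}
The second inequality says that the noise and the drift control share one budget at every time.

Let $f(s)=|e^{s\alpha/2}|^2$ and $w=-2f'$, so that $f(0)=d$. Differentiating the trace with its two factors in either order gives
\[
w=|e^{s\alpha/2}\gamma|^2=|\gamma^\top e^{s\alpha/2}|^2 .
\]
Hence $|\gamma^\top y|\leq w$ and $|y|^2\leq fw$. Now \eqref{phi} and \eqref{budget} yield
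\[
-\varphi'\leq w\big[(\beta^2-c^2)f+2c\sqrt\varphi\,\big].
\]
Let $\chi=\sqrt\varphi-2\beta f$. Wherever $\chi>0$, we have $(\beta^2-c^2)f\leq2(\beta-c)\sqrt\varphi$. At such points $-\varphi'\leq2\beta w\sqrt\varphi$, that is, $\chi'\geq0$. So $\chi(0)>0$ would imply $\chi(s)\geq\chi(0)$ for all $s$.

However, $\limsup_{s\to\infty}\chi(s)\leq0$. Indeed, if $\alpha$ is Hurwitz, then $\varphi\to0$. Otherwise $f\geq1$ everywhere, while $\limsup\varphi\leq\ip{\Lambda Z}{Z}\leq\beta^2$ by \eqref{limit} and \eqref{budget}. We conclude that $\sqrt{\varphi(0)}\leq2\beta d$. By the triangle inequality,
\[
\ip\Gamma{\Sigma(M)}+\ip{\Lambda Z}{Z}=|\Gamma^{1/2}(b+V\gamma)|^2+|\Lambda^{1/2}Z|^2\leq\big(c(0)+\sqrt{\varphi(0)}\big)^2\leq(2d+1)^2\beta^2 .
\]
Adding $\ip\Lambda{M^\circ}\geq0$ to both sides proves the claim.

\emph{Step 2.} We reduce the general case to $d\leq n-1$. Taking a Schur complement, we find $\Phi\in\R^{m\times n}$ and $\Omega\geq0$ such that
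\[
M=[M_{11}]+0\oplus\Omega,\qquad\text{where }\ [S]:=\binom I\Phi S\binom I\Phi^{\!\top}.
\]
If $M_{11}$ is singular, Step 1 gives \eqref{keyineq}. So let $M_{11}>0$, and consider the closed-loop operator
\[
\mathcal A(S)=\cT^*[S]=(A+B\Phi)S+S(A+B\Phi)^\top+\psi^*(\Phi S\Phi^\top).
\]
The semigroup $e^{t\mathcal A}$ preserves the cone of nonnegative matrices. By the Perron--Frobenius theorem for cones \cite{SV}, the largest real part $\mu$ of an eigenvalue of $\mathcal A$ is itself an eigenvalue, with a nonzero eigenvector $S\geq0$.

Suppose that $\mu\geq0$. Put $p(s)=\ip{P(s)}{S}$ and $k=\ip R{[S]_{22}}-\ip\Lambda{[S]}$. Pairing \eqref{R1} with $[S]$ gives $p'\geq\mu p-k$. If $\mu p>k$ at some point, then $p$ grows at least linearly from there on, although it is bounded. Hence $\mu p\leq k$ everywhere, which says that $[S]$ is a source. Scale $S$ so that $M_{11}-S$ is nonnegative and singular. Step 1 then applies with $M^\circ=[S]+0\oplus\Omega$ and $d\leq n-1$.

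Suppose that $\mu<0$. If $\Sigma(M)=0$, then \eqref{run} suffices. Otherwise $S_1=\int_0^\infty e^{t\mathcal A}\Sigma(M)\,dt$ is nonnegative and nonzero, and $\mathcal AS_1=-\Sigma(M)$. The matrices $M^t=M-t[S_1]$ satisfy
\[
\Sigma(M^t)=(1+t)\Sigma(M).
\]
Choose $t_1>0$ so that $M_{11}-t_1S_1$ is nonnegative and singular. Inequality \eqref{keyineq} holds for $M^{t_1}$ by Step 1, and for $M+[S_1]$, which corresponds to $t=-1$, by \eqref{run}. Both of its sides are affine in $t$, so it holds at $t=0$.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{price}
Let (H1)--(H3) hold. Then
\[
\lambda_*\leq\lambda^*\leq\big((2n-1)^2+1\big)\lambda_* .
\]
If there are no mean-field terms, that is, if each coefficient and weight equals its version with a hat, then $\lambda^*\leq(2n-1)^2\lambda_*$. For every $n$, neither constant can be lowered.
\end{thm}
\begin{proof}
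We keep the normalization made after Lemma \ref{riccati}. Let $(M,\hat M)$ be a nonzero balanced pair, and put $a=\ip R{M_{22}}$ and $\hat a=\ip{\hat R}{\hat M_{22}}$. The lower right block of \eqref{R2} gives $\hat\psi(P(s))\leq\hat R$. So Lemma \ref{key} applies with $\Xi=\hat\Psi^*\hat M$ and $a_0=\hat a$. Together with Lemma \ref{mean}, it gives
\begin{equation}\label{total}
\ip\Gamma\Sigma+\ip\Lambda M+\ip{\hat\Gamma}{\hat\Sigma}+\ip{\hat\Lambda}{\hat M}\leq(2n-1)^2(a+\hat a)+\hat a .
\end{equation}
By \eqref{energy}, $j>0$ for the cost $J^\kappa$ whenever $\kappa>(2n-1)^2+1$. Lemma \ref{dual} then provides a constant universal pair. In the original units this says that $\lambda^*\leq((2n-1)^2+1)\lambda$, and we let $\lambda\downarrow\lambda_*$.

Without mean-field terms, $\cT^*(M+\hat M)=\Sigma+\hat\Sigma\geq0$. Applying Lemma \ref{key} to $M+\hat M$, with $\Xi=0$ and $a_0=0$, gives \eqref{total} without its last term. This proves the second bound. Optimality is shown in Examples 5.1 and 5.2 below.
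\end{proof}

\section{Examples}

Examples 5.1 and 5.2 complete the proof of Theorem \ref{price}, and Example 5.3 shows that its restriction on the noise is needed. Throughout, $m=1$, $R=\hat R=1$ and $\Lambda=\hat\Lambda=0$. We fix a scalar function with $\int e_\theta^2\,\nu(d\theta)=1$. Among $C,D,E,F,\hat C,\hat D,\hat E,\hat F$, those not mentioned vanish. The noise is of pure jump type, but Brownian noise gives the same calculations.

\medskip\noindent{\it\textbf{Example 5.1}}: We use Feron's system \cite{Fer}. For large $\ell$ let
\[
A=-\operatorname{diag}(s_1,\dots,s_n),\quad s_i=\ell^{\,i-1},\qquad b=(1,\dots,1)^\top,\qquad q=(1,-2,2,-2,\dots)^\top .
\]
Take $B=0$, $F_\theta=e_\theta b$ and $\Gamma=qq^\top$, with no mean-field terms. Let $h(t)=q^\top e^{tA}b$. The partial sums of the entries of $q$ are $\pm1$, so summation by parts gives $|h(t)|\leq e^{-t}$ and $|h(0)|=1$. Since $\cG_T=\int_0^Th(T-t)^2\,\E u_t^2\,dt$, we have $\lambda_*=1$.

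Let $(H,K)$ be a constant universal pair for $J^\lambda$, and put $P=-H$. Then
\[
P\geq qq^\top,\qquad A^\top P+PA\leq0,\qquad b^\top Pb\leq\lambda .
\]
The matrix $((s_i+s_j)P_{ij})$ is nonnegative, so $|P_{ij}|\leq\ell^{-1/2}(P_{ii}+P_{jj})$ for $i\neq j$. Put $\epsilon_\ell=2(n-1)\ell^{-1/2}$. Every vector $v$ with entries $\pm1$ then satisfies $|v^\top Pv-\tr P|\leq\epsilon_\ell\tr P$. Applying this to $b$ and to the vector of signs of $q$, we obtain
\begin{equation}\label{lower}
b^\top Pb\geq\frac{1-\epsilon_\ell}{1+\epsilon_\ell}\,(2n-1)^2 .
\end{equation}
Hence $\lambda^*/\lambda_*\to(2n-1)^2$ as $\ell\to\infty$.

\medskip\noindent{\it\textbf{Example 5.2}}: Keep $A,B,\Gamma$, and let $\mathbf v=(1,0,\dots,0)^\top$. Take
\[
F=0,\qquad\hat F_\theta=e_\theta b,\qquad\hat A=-\varepsilon I,\qquad\hat B=\sqrt{2\varepsilon}\,\mathbf v,\qquad\hat\Gamma=\mathbf v\mathbf v^\top .
\]
The jumps are now driven by $\E u$, as in Example 5.1 of \cite{WW}. With $k(s)=\sqrt{2\varepsilon}\,e^{-\varepsilon s}$ and $g(s)=\E u_{T-s}$,
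\[
\cG_T=\int_0^Th^2g^2ds+\Big(\int_0^Tkg\,ds\Big)^2 .
\]
Fix $\lambda_1>1$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^Tkg\,ds\Big)^2\leq\int_0^\infty\frac{k^2}{\lambda_1-h^2}\,ds\ \int_0^T(\lambda_1-h^2)g^2ds .
\]
The first factor tends to $1/\lambda_1<1$ as $\varepsilon\to0$, because $|h(s)|\leq e^{-s}$. So $1\leq\lambda_*\leq\lambda_1$ for small $\varepsilon$.

For a constant universal pair, $P=-H$ still satisfies \eqref{lower}, and $-K\geq\mathbf v\mathbf v^\top$. Evaluating the last weight in \eqref{weights} at $z=(\mathbf v/\sqrt{2\varepsilon},1)$ gives
\[
\lambda\geq-\mathbf v^\top K\mathbf v+b^\top Pb\geq1+b^\top Pb .
\]
Letting $\ell\to\infty$ and $\lambda_1\downarrow1$ shows that $(2n-1)^2+1$ is optimal. In particular, under (H1)--(H3) scalar problems lose nothing without mean-field terms, but can lose a factor arbitrarily close to $2$ with them.

\medskip\noindent{\it\textbf{Example 5.3}}: Let $n=1$, $\ell>0$ and
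\[
dX_t=\big(-\ell(X_t-\E X_t)-\E X_t+\E u_t\big)dt+\int_\Theta e_\theta\,\E X_{t-}\,\widetilde N(dt,d\theta),\qquad\cG_T=\operatorname{Var}X_T .
\]
Both drifts are stable, but $\bar E\neq0$. For $x_0=0$ and $t\leq T$ we have $(\E X_t)^2\leq\frac12\cE_T$. Therefore
\[
\cG_T=\int_0^Te^{-2\ell(T-t)}(\E X_t)^2dt\leq\frac{\cE_T}{4\ell},
\]
and $0<\lambda_*\leq1/(4\ell)$. For $z=(1,1)$ the pair $(0,zz^\top)$ is balanced, with $\Sigma=1$, $\hat\Sigma=0$ and $j=\lambda-1$. By Lemma \ref{dual}, $\lambda^*\geq1$. Hence $\lambda^*/\lambda_*\geq4\ell$, which is unbounded.

\section{Concluding remarks}

For time-invariant MF-LQJ problems, the auxiliary functions of the equivalent cost functional method must in general depend on the horizon. Theorem \ref{class} lists the exceptions among systems with controllable drifts. For stable drifts and noise depending only on the control, Theorem \ref{price} gives the exact worst-case price of using constants. This price does not depend on the number of controls or on the jump measure. We have not classified systems with uncontrollable drifts. We also leave open how the answers change when convexity is assumed up to all bounded stopping times.

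\end{document}
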